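# When Are Dihedral Angles Needed? An Exact Criterion for the Periodic Completeness of Generic Crystals

Claude

*Autonomous unpublished manuscript*

## Abstract

Crystal representations such as PerCNet add dihedral angles to bond lengths and bond angles in order to become one-to-one. We determine exactly when this is necessary for a generic crystal with a given labelled bond graph, compared with all structures that have the same graph and periodicity. Take any connected triply periodic bond graph, and record unsigned dihedral angles about any set of bonds, possibly empty. We prove that the data determine a generic crystal up to isometry if and only if the graph satisfies a partition inequality and has no separation across which one side can be reflected. The theorem holds both with and without known cell parameters. With no dihedral angles, it is a combinatorial characterization of generic global rigidity for periodic molecular frameworks, for fixed and for flexible lattices.

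## 1 Introduction

Huang, Xing, Ji and Yang [1] observed that different crystals can share all their bond lengths and bond angles. Their remedy, PerCNet, attaches dihedral angles to every edge. This leaves the basic question open. Which crystals actually have this ambiguity, and which dihedral angles remove it?

The question is global. Lengths and angles make the neighbourhood of each atom a rigid body, and neighbouring bodies can turn about their common bond. Rings and periodicity couple these rotations. Even when no continuous motion remains, there may be a distant second structure, possibly with a different cell.

We answer the question for generic coordinates and a labelled bond graph. The contributions are as follows.

- Theorem 1 gives a necessary and sufficient combinatorial condition for periodic completeness. It covers every connected triply periodic bond graph and every set of bonds with recorded unsigned dihedral angles.
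- The theorem includes the case in which the lattice must be recovered from the bonds, as in [1].
- Corollary 9 shows that large classes of networks, including many of silica type, need no dihedral angles at generic coordinates.

## 2 Related Work

ALIGNN [2] uses lengths and angles. PerCNet [1] and ComFormer [3] seek completeness by adding features. Pointwise distance distributions are generically complete when sufficiently many neighbours and the lattice are given [4]. Sverdlov and Dym [5] relate the generic power of sparse invariant networks to global rigidity. None of these works characterizes the bond graphs for which lengths and angles suffice.

In rigidity theory, a structure with fixed bond lengths and angles is called a molecular framework. Katoh and Tanigawa [6] characterized the generic infinitesimal rigidity of finite ones. Generic global rigidity was characterized for finite body–bar frameworks in [7] and for finite body–hinge frameworks in [8]. These results do not apply to crystals, whose hinges meet at atoms and repeat periodically.

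Kaszanitzky, Király and Schulze [9] treated periodic body–bar frameworks with a fixed lattice. They named the corresponding characterization for periodic molecular frameworks as a major goal. Dewar, Schulze, Tanigawa and Theran [10] proved that periodic global rigidity is a generic property and gave an algebraic test by stress matrices. Theorem 1 supplies the combinatorial characterization sought in [9] and extends it to an unknown lattice.

Several tools are borrowed. Lemma 2 is the argument of Connelly [11] and Gortler, Healy and Thurston [12] in the form we need. Lemma 3 adapts the contraction method of Jordán and Villányi [13]. Moving one atom while the rest stay fixed is an idea used by Tanigawa [14]. Corollary 7(a) is a periodic counterpart of [6], with a different proof.

## 3 Notations and Definitions

### 3.1 Crystal Notations

A *bond graph* $G$ is a connected simple graph with a free action of $\mathbb Z^3$. It has $N$ orbits of vertices (*atoms*) and finitely many orbits of edges (*bonds*). Its quotient graph is $\bar G$.

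A *placement* is a map $p$ from atoms to $\mathbb R^3$ with $p(a+\gamma)=p(a)+L\gamma$ for some matrix $L$. It is *generic* if the entries of $L$ and the coordinates of $N$ orbit representatives are algebraically independent over $\mathbb Q$.

Let $W$ be the real span of the formal differences $a-b$ of atoms, with $(a+\gamma)-(b+\gamma)$ identified with $a-b$. Then $\dim W=N+2$. The differences $(a+\gamma)-a$ span a three-dimensional subspace $\Gamma$. Up to translation, a placement $p$ is a linear map $P:W\to\mathbb R^3$. A generic $P$ has rank $\min(3,\dim S)$ on every rational subspace $S$.

### 3.2 Definition of Periodic Completeness

**Definition 3.1.** A *system* $\mathcal S$ is a finite family of rational subspaces spanning $W$. Maps $P,Q$ are *equivalent* if $|Px|=|Qx|$ for every $x$ in every member of $\mathcal S$. The map $P$ is *determined* if every equivalent $Q$ equals $AP$ for some $A\in O(3)$. The system is *periodic complete* if every generic $P$ is determined.

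Let $S_a$ be the span of the bonds at the atom $a$. The lengths and angles at $a$ record exactly the form $|Px|^2$ on $S_a$. Adding the unsigned dihedral angles about a bond $ab$ records it on $S_a+S_b$.

For a set $D$ of bond orbits, let $\mathcal S_D$ consist of all $S_a$, all $S_a+S_b$ with $ab\in D$, and also $\Gamma$ if the cell is known.

**Definition 3.2.** A *mirror* of $\mathcal S$ is a pair of proper subspaces $W_1,W_2\subset W$ with $\dim(W_1\cap W_2)\le2$, such that every member of $\mathcal S$ lies in $W_1$ or in $W_2$.

We may take each $W_i$ to be spanned by members of $\mathcal S$. Thus this condition does not involve the coordinates.

### 3.3 The Criterion

A *partition* $\mathcal P$ divides the vertices of $\bar G$ into parts that induce connected subgraphs. It is *admissible* if no bond of $D$, and no bond at an atom of degree one, joins two parts. Let $e(\mathcal P)$ be the number of edges of $\bar G$ between parts.

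For a part $X$, let $\Gamma_X\subseteq\Gamma$ be spanned by the translations of closed walks in $X$. Put
$$m(X)=6,\ 4,\ 3,\ 3\quad\text{for}\quad \dim\Gamma_X=0,\ 1,\ 2,\ 3 .$$
Put $\kappa(\mathcal P)=\dim\sum_X\operatorname{Sym}^2\Gamma_X$ if the cell is unknown, and $\kappa(\mathcal P)=6$ if it is known.

**Theorem 1.** *The system $\mathcal S_D$ is periodic complete if and only if it has no mirror and every admissible partition with at least two parts satisfies*
$$5e(\mathcal P)\ \ge\ \sum_{X\in\mathcal P}m(X)+4-\kappa(\mathcal P).\tag{1}$$
*If either condition fails, no generic placement is determined.*

## 4 Systems and Linkages

We use two standard facts throughout. A semialgebraic property over $\mathbb Q$ that holds at a generic point holds nearby. A constructible property over $\mathbb Q$, such as the rank of a matrix, is the same at all generic points.

### 4.1 Two Lemmas on Systems

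For $\varphi,\psi\in W^*$, let $[\varphi\psi]$ be the list of restrictions of the quadratic form $\varphi\psi$ to the members of $\mathcal S$. The recorded data are $\Phi(P)=\sum_{i=1}^3[P_iP_i]$.

For generic $P$, the point $\Phi(P)$ is smooth on the Zariski closure of the image, with tangent space $\operatorname{im}d\Phi_P$. Hence, even for complex $Q$,
$$\Phi(Q)=\Phi(P)\ \Longrightarrow\ \operatorname{im}d\Phi_Q\subseteq\operatorname{im}d\Phi_P.\tag{2}$$

Call $\mathcal S$ *rigid* if $\ker d\Phi_P$ consists of infinitesimal rotations. If $\mathcal S$ is not rigid, the constant rank theorem shows that $P$ is not determined. If it is rigid, $\Phi(P)$ has transcendence degree $3\dim W-3$. Every equivalent $Q$ then becomes generic after a generic rotation.

**Lemma 2.** *Let $\mathcal S$ be rigid and $P$ generic, and put*
$$K=\{\varphi\in W^*:[\varphi\psi]\in\operatorname{im}d\Phi_P\text{ for all }\psi\}.$$
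*Then $P$ is determined if and only if $\dim K=3$. Consequently, for any system, either all generic maps are determined or none is.*

*Proof.* By (2), the coordinates of any equivalent $Q$ lie in $K$. If $\dim K=3$, then $Q=AP$ for some matrix $A$, and $(A^TA-I)P\in\ker d\Phi_P$. Rigidity gives $A^TA=I$.

Suppose $k=\dim K\ge4$. In characteristic zero, the closure of a general fibre of the Gauss map of a projective variety is linear [15]. So the smooth points with tangent space $\operatorname{im}d\Phi_P$ are dense in a linear space $\mathcal L$.

A map $Q$ near $P$ has $\Phi(Q)\in\mathcal L$ exactly when $Q\in K^3$. Thus $\Phi$ induces a proper map $K^3/O(3)\to\mathcal L$ between real spaces of dimension $3k-3$. Maps of rank at most two form a set of dimension $2k-1\le 3k-5$, so the complement of their image is connected.

The mod 2 degree on that complement is zero, because $-\Phi(P)$ is not attained. All preimages of $\Phi(P)$ are generic up to rotation, and hence regular. Their number is therefore even. ∎

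**Lemma 3.** *Let $\mathcal S$ have no mirror, and let $S',S''\in\mathcal S$ meet in dimension at least two. If $\mathcal S\cup\{S'+S''\}$ is periodic complete, so is $\mathcal S$.*

*Proof.* Put $S=S'+S''$ and $\Pi=S'\cap S''$. The claim is immediate unless $\Pi$ is a plane properly contained in both spaces.

Call the rational vectors in members of $\mathcal S$ *measured*. For a set $Z$ of measured vectors forming a basis of $W/S$, let $\pi:W\to S$ be the projection along $Z$. We claim that $\pi x\notin S'\cup S''$ for some $Z$ and some measured $x$.

Suppose not. Call $x$ red if $\pi x\in S'\setminus\Pi$, and blue if $\pi x\in S''\setminus\Pi$. Link two measured vectors if some $z\in Z$ occurs in both expansions. If a chain $x_0,\dots,x_r$ from red to blue exists, choose a shortest one over all $Z$. Replace a $z$ common to $x_0$ and $x_1$ by $x_0$. The projection of $x_1$ becomes $\pi x_1-\lambda\pi x_0$ with $\lambda\ne0$.

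If $r=1$, this vector lies outside $S'\cup S''$. If $r>1$, then $x_1$ turns red, and minimality shows that the rest of the chain survives. Both outcomes are contradictions, so there is no chain.

Let $Z'$ consist of the elements occurring in red vectors or in vectors chained to them. Every measured vector lies in $S'+\langle Z'\rangle$ or in $S''+\langle Z\setminus Z'\rangle$. These spaces form a mirror, which proves the claim.

Fix a generic $P|_S$ and extend it generically with all $Pz$ very small. Up to $O(3)$, an equivalent $Q$ equals $P$ on $S'$. On $S''$ it equals either $P$ or the reflection of $P$ in $P\Pi$. The reflection changes $|P\pi x|$ by a fixed nonzero amount. This is impossible, since $|Qx|=|Px|$ and all $|Qz|=|Pz|$ are small. So $Q=P$ on $S$, and $P$ is determined. Lemma 2 finishes the proof. ∎

### 4.2 Linkages

A *linkage* consists of a generically placed periodic set of atoms, an invariant partition into *bodies*, and finitely many orbits of *hinges*. A hinge is a pair of atoms in different bodies. We count everything by orbits, write $a$ for $p(a)$, and write $[a]$ for the body containing $a$.

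Let $\Gamma_X$ be the span of the stabilizer of a body $X$. The body is *finite*, a *rod* or a *slab* if $\dim\Gamma_X$ is $0$, $1$ or at least $2$. A partition of $\bar G$ gives a linkage: its bodies are the components of $G$ over the parts, and its hinges are the remaining bonds.

A *configuration* consists of isometries $g_X$, with linear parts $A_X$, and a matrix $L'$ such that
$$g_{X+\gamma}(x+L\gamma)=g_X(x)+L'\gamma .$$
For each hinge $xy$, the maps $g_{[x]}$ and $g_{[y]}$ must agree at $x$ and $y$. If the cell is known, $L'$ must be congruent to $L$. We sometimes add one further joint:

- a *pin* $(V,u)$, which requires $g_Vu=g_{[u]}u$;
- a *bar* $uv$, which requires $|g_{[u]}u-g_{[v]}v|=|u-v|$.

A *twist* is a vector field $\xi(x)=\omega\times x+\tau$. It is *pure* if $\langle\omega,\tau\rangle=0$. Nonzero pure twists correspond, up to scale, to lines of projective space, with translations at infinity. Let $R_u$ be the three-dimensional space of twists vanishing at $u$.

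A *free motion* is a family of twists with $\xi_{X+\gamma}(x+L\gamma)=\xi_X(x)+BL\gamma$. Here $B$ is symmetric, and $B=0$ if the cell is known. Given $B$, a twist $\xi_X$ exists exactly when the form $B$ vanishes on $L\Gamma_X$, and it then has $m(X)$ parameters. So the free motions have dimension
$$\mu=\sum_X m(X)+6-\kappa .$$

A *motion* is a free motion satisfying the linearized joint equations. A hinge gives five equations and a pin gives three. A hinge is *locked* if its bodies have equal twists in every motion. To *weld* a joint is to unite its bodies. Welding locked hinges does not change the motions.

In a linkage without a bar, say that a body $Y$ is *attached* to $a\notin Y$ if it is hinged or pinned at $a$. A *stress* is a periodic family of forces $f_{Y,a}$ on these attachments such that
$$\sum\langle f_{Y,a},(\xi_Y-\xi_{[a]})(a)\rangle=0\quad\text{for all free motions}.$$
The terms belonging to one joint form its *load*, a linear functional on relative twists. We identify stresses that have equal loads. Stresses are then the linear dependencies among the joint equations.

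**Lemma 4.** *(a) Near the identity configuration, the configurations form a manifold. Its tangent space consists of the motions plus common rotations. Locked hinges do not turn on this manifold.*

*(b) For every stress, every complex configuration and every atom $a$,*
$$\sum_{Y\text{ attached to }a}(A_Y-A_{[a]})f_{Y,a}=0.$$

*Proof.* Give every body four extra generic atoms. The *points* of a body are its own atoms and those to which it is attached. Let $\Phi$ record the distances between points of each body, the bar if present, and the cell if known. Configurations then form a fibre of $\Phi$, and (a) follows from local constancy of ranks.

For (b), let $q$ be the placement given by the configuration, and move the orbit of $a$ in $q$ with velocity $y$. By (2), some velocity field $\dot p$ changes the recorded data at the same rate.

On the points of $X$, let $\eta_X$ equal $A_X^Ty$ on the orbit of $a$ and zero elsewhere. Then $\dot p-\eta_X$ preserves all distances between these points to first order, so it is a twist $\xi_X$. After subtracting a common rotation, these twists form a free motion. Applying the stress gives $\sum_Y\langle f_{Y,a},(A_Y-A_{[a]})^Ty\rangle=0$ for every $y$. ∎

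A set $F$ of hinges and pins defines a graph on the body orbits that it touches. For a body $X$ and a component $C$ of this graph, put
$$\operatorname{wt}(X)=\tfrac52\deg X-m(X),\qquad \kappa_C=\dim\sum_{X\in C}\operatorname{Sym}^2\Gamma_X,\qquad w(C)=\kappa_C+\sum_{X\in C}\operatorname{wt}(X).$$
The number $w(C)$ is an integer.

Let $\rho(F)$ be the decrease in $\mu$ when $F$ is welded. Welding $C$ raises $\kappa$ by at most $\dim\operatorname{Sym}^2\Gamma_C-\kappa_C$. Also $m(C)-\dim\operatorname{Sym}^2\Gamma_C\ge-3$. Hence
$$5|F|-\rho(F)\ \ge\ \sum_C\bigl(w(C)-3\bigr).\tag{3}$$

**Lemma 5.** *(a) If no hinge is locked, the graph of hinges is simple. Two bodies are joined by at most two paths of length at most two, and if there is such a path then $\Gamma_X\cap\Gamma_Y=0$.*

*(b) Let $C$ be simple, with all degrees at least two and all finite bodies of degree at least three. If $C$ is a cycle of rods, assume that they have at least three directions. Then $w(C)\ge6$.*

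*Proof.* (a) Translates of a body have the same angular velocity, and the difference across a hinge is parallel to that hinge. This excludes loops and double edges. It also excludes triangles: either the three hinge vectors are independent, or they form a triangle of atoms, whose three lines are independent twists.

Given three paths of length two, the relative angular velocity of the ends lies in three planes. Moving the middle atoms shows that these planes meet only in zero, unless all three paths join the same two atoms through single middle atoms. In that case two paths form a skew quadrilateral, whose four lines are independent twists. Either way, hinges are locked.

Finally, if $0\neq\gamma\in\Gamma_X\cap\Gamma_Y$, the relative angular velocity is parallel to $L\gamma$. This vector is independent of the one or two hinge vectors, so the path is locked.

(b) All weights are at least $1$. If all bodies are finite, there are at least four, each of weight at least $3/2$. A cycle has total weight at least $3$ and $\kappa_C\ge3$. Otherwise there are at least four bodies, including two of degree at least three or one of degree at least four. The total weight is then at least $5$, and $\kappa_C\ge1$. ∎

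### 4.3 Moving Hinges Carry No Load

**Proposition 6.** *Consider a linkage with no locked hinge, no bar, and at most one pin $(V,u)$. If there is a pin, assume that $U=[u]$ and $V$ lie in different orbits, and that no hinge joins $u$ to a translate of $V$. Then there is no nonzero stress.*

*Proof.* Take a counterexample with the fewest joints. Every nonzero stress then loads every joint. So the dimension $s$ of the stress space is at most $5$, and at most $3$ if there is a pin. There is at least one hinge.

The body $U$ is not a finite body whose only hinge is at $u$. Otherwise, welding that hinge would give a smaller counterexample.

Call an atom *heavy* if it lies on at least four hinges or in the orbit of $u$. Call it *light* otherwise.

**Step 1: forces at a light atom are parallel to their hinges.** Work on the complex component of configurations through the identity. Let $c_j$ be the hinge vectors at the atom, and let $z_j=e^{i\theta_j}$ describe their turning angles. Each $z_j$ is nonconstant.

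Write the part of the $j$th force normal to $c_j$ as $\beta_jn_j+\bar\beta_j\bar n_j$, where $n_j\perp c_j$ and $\langle n_j,n_j\rangle=0$ for the complex bilinear product. Lemma 4(b) gives
$$\sum_j\beta_j(z_j-1)n_j+\bar\beta_j(z_j^{-1}-1)\bar n_j=0 .$$

If some $\beta_j\ne0$, choose a valuation at which $z_j$ has a pole. The terms of highest pole order include at most one for each $j$. They give a linear dependence among at most three distinct points of the conic $\langle n,n\rangle=0$, which is impossible.

Thus, if $x$ is light, the load on a hinge $xy$ is a single nonzero force through $y$. If both ends are light, this force acts along the hinge.

**Step 2: bodies of low degree.** For a joint at a body other than $U$, its *far end* is its atom outside that body. The far ends at one body lie in distinct orbits.

Balance of forces excludes bodies of degree one. Call a body other than $U$ *small* if it is finite of degree two or three, or a rod of degree two. Equilibrium gives the following restrictions.

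- At a finite body of degree two, the forces lie on the line through the far ends.
- At a finite body of degree three, they lie in the plane of the far ends.
- At a rod of degree two with axis $\gamma$ and far ends $y_1,y_2$, they are parallel to the plane spanned by $L\gamma$ and $y_1-y_2$.

By genericity, none of these forces acts along its hinge. So all far ends of a small body are heavy.

If $U$ is finite of degree two, its hinge $xy$ has $x\ne u$. The force lies on $uy$, and $y$ is heavy. In this case $V$ is not finite of degree two. Otherwise its hinge $x'y$ would end at the same $y$. The two hinges would then be locked, because $u$ is not in the plane $xyx'$.

**Step 3: every component has $w(C)\ge6$.** Among the bodies other than $U$, call those containing a heavy atom *big*, and those neither small nor big *medium*. A medium body has $\operatorname{wt}\ge2$ and $\operatorname{wt}+\dim\operatorname{Sym}^2\Gamma_X\ge4$.

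Let each finite body of degree two take weight $1/2$ across each of its joints, except that $U$ takes nothing across the pin. Afterwards, small bodies have weight at least $0$, big bodies have at least $2$, and medium bodies are unchanged. The body $U$ has at least $-1/2$, and at least $2$ if its degree is at least four. By integrality, it suffices to reach $11/2$.

- Three big bodies suffice, as do one big and one medium body.
- Suppose there is one big body and no medium body. Then four paths of length at most two join it to $U$. At most one uses the pin, contrary to Lemma 5(a).
- Suppose there are two big bodies and no medium body. At most two hinges of each lead to the other, directly or through a small body. The remaining hinges give at least four distinct joints at $U$, so $w(C)\ge6$.
- Suppose there is no big body but there is a small one. It must be $V$, hinged to a second heavy atom of $U$. That atom has at least three medium neighbours, which suffice.
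- Otherwise all bodies except $U$ are medium, and $U$, if present, has weight at least $1$. Two medium bodies suffice. A single one has degree two, so it is a slab, and $w(C)\ge1+2+3$.

**Step 4: the contradiction.** Let $F$ be the set of all joints, and let $\varepsilon\in\{0,1\}$ count the pin. Some motion turns a hinge, so the joint equations have rank at most $\rho(F)-1$. By (3),
$$s\ \ge\ \sum_C\bigl(w(C)-3\bigr)+1-2\varepsilon\ \ge\ 2 .$$

Hence no load is confined to a fixed line. There is then no finite body of degree two and no hinge with two light ends. In particular, all weights are at least $1$.

If an atom lies on four hinges, its component has $w\ge8$. This gives $s\ge6-2\varepsilon$, which is too large. So every hinge ends in the orbit of $u$. But $V$ has a hinge, contrary to the hypothesis. ∎

**Corollary 7.** *Consider a linkage with hinges only. Let $T$ be the space of twists $\xi_V-\xi_U$ over all motions, for bodies $U\ni u$ and $V\ni v$.*

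*(a) A hinge loaded by a stress is locked.*

*(b) If $\dim(T+R_u)<6$, then $T\cap R_u$ is zero or is spanned by the rotation about a hinge at $u$.*

*(c) Suppose $U,V$ lie in different orbits and $T\subseteq R_u+R_v$. Then $\dim T\le2$, and equality implies $T\cap R_u\ne0$.*

The five-dimensional space $R_u+R_v$ consists of the relative twists that preserve $|u-v|$.

*Proof.* (a) Weld the locked hinges and apply Proposition 6.

(b) Add the pin $(V,u)$. The hypothesis says that some stress loads it. Weld the hinges that are now locked. If $T\cap R_u\ne0$, the pinned bodies remain in different orbits. By Proposition 6, a hinge joins $u$ to a translate of the body now containing $V$. The relative angular velocity is always parallel to that hinge.

(c) By (b), $T$ meets each of $R_u,R_v$ in dimension at most one. It therefore suffices to exclude $T+R_u=R_u+R_v$.

Suppose equality holds. Hinge a new generic atom $y$, as a new body, to $v$, and let $\zeta$ be the rotation about $vy$. The twists of the new body relative to $U$ form $T+\langle\zeta\rangle$. Since $\zeta\in T+R_u$, part (b) puts $\zeta$ in $T$ or in $T+\langle\zeta'\rangle$, where $\zeta'$ is the rotation about one of the finitely many hinges at $u$. As $y$ is generic, one of these spaces contains $R_v$. Then $\dim(T\cap R_v)\ge2$, a contradiction. ∎

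## 5 Proof of the Criterion for Periodic Completeness

For a part $X$, put $S_X=\sum_{a\in X}S_a$. Let $\mathcal S(\mathcal P)$ consist of these spaces, together with $\Gamma$ if the cell is known. For admissible $\mathcal P$, every $S_X$ has dimension at least two. The system $\mathcal S(\mathcal P)$ is therefore rigid exactly when the only motions of its linkage are the common translations. Inequality (1) reads $5e>\mu-3$.

The last sentence of Theorem 1 follows from Lemma 2. We prove the two directions in turn.

### 5.1 The Only If Direction

Suppose $W_1,W_2$ is a mirror, which we take to be rational. Let $\sigma$ be the reflection in a general plane containing $P(W_1\cap W_2)$. The map equal to $P$ on $W_1$ and to $\sigma P$ on $W_2$ is equivalent to $P$. It changes inner products between the two sides, so $P$ is not determined.

Now suppose that an admissible $\mathcal P$ violates (1) although $\mathcal S_D$ is periodic complete. Then $\mathcal S(\mathcal P)$, which records at least as much, is periodic complete and hence rigid. So $5e=\mu-3$, and the hinge equations are independent.

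We claim that $K$ contains every $\varphi$ that vanishes on all the spaces $S_X\cap\ker P$. Subtracting coordinates of $P$, assume $\varphi|_\Gamma=0$. On $S_X$ write $\varphi=\langle a_X,P\,\cdot\rangle$.

Given $\psi\in W^*$, fix a base atom $b_0$ and give each point $b$ of $X$ the velocity $\psi(b-b_0)a_X$. Since $a_X\perp L\Gamma_X$, adding a twist makes this field invariant under the stabilizer of $X$. Copy it to the translates of $X$.

The two fields at a hinge change its length at the same rate, so on its endpoints they differ by a twist. By independence, a free motion cancels all these differences. The resulting $\dot P$ has $d\Phi_P(\dot P)=2[\varphi\psi]$, which proves the claim.

Lemma 2 now gives $\ker P=\sum_X(S_X\cap\ker P)$. Put $d_X=|X|-1+\dim\Gamma_X+\deg X$, an upper bound for $\dim S_X$. Call $X$ *flat* if $d_X=2$. Then $N-1\le\sum_X\max(d_X-3,0)$. Substituting $5e=\mu-3$ gives
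$$\sum_X t(X)\le11-2\kappa,\tag{4}$$
where $t=8,7,4,-1$ for $\dim\Gamma_X=0,1,2,3$, reduced by $5$ if $X$ is flat. A flat body is finite of degree at most two, or is a rod of degree one. Each of the following cases contradicts (4).

- Suppose some $\Gamma_X=\Gamma$, so $\kappa=6$. Two such bodies within distance two would give a path $F$ with $5|F|>\rho(F)$, contrary to independence. Each therefore has its own neighbour with $t\ge2$, and the sum is positive.
- Otherwise, if there is a slab, the sum is at least $6$ and $\kappa\ge3$.
- If there is no slab, the number of rods plus the cycle rank of the body graph is at least three, because $G$ is connected. So not all bodies are flat. Two nonflat bodies give a sum of at least $14$. A single nonflat finite body requires three flat ones, again giving at least $14$. A single nonflat rod requires two flat ones, giving at least $11$ with $\kappa\ge1$. ∎

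### 5.2 The If Direction

Let $\mathcal P$ be admissible with at least two parts, and assume (1) for all admissible partitions with at least two parts.

Weld the locked hinges of its linkage. This gives a coarser partition, whose hinge equations are independent by Proposition 6. It has $5e\le\mu-3$, so it has only one part. Hence $\mathcal S(\mathcal P)$ is rigid. By (1), its linkage also has a nonzero stress.

**Proposition 8.** *Let $P$ be generic, and let $Q$ be equivalent to it for $\mathcal S(\mathcal P)$. There are adjacent parts $X,Y$ and a rational subspace $S$ such that $|Qx|=|Px|$ on $S$, and $S$ meets each of $S_X,S_Y$ in dimension at least two.*

*Proof.* Call such an $S$ a *bridge*, and suppose there is none. By rigidity we may take the placement $q$ of $Q$ to be generic. Choose a configuration $(g_X)$ carrying the points of each body from $p$ to $q$. As $p$ varies slightly, $q$ and the $g_X$ continue as smooth semialgebraic functions of $p$.

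Let $H$ be a minimal set of hinges supporting a nonzero stress, and let $s\le5$ be the dimension of its stress space. From now on, degrees refer to $H$. Its hinges are locked in the linkage $H$, by Corollary 7(a).

Deleting a hinge $e$ of $H$ leaves independent equations. So the space $T_e$ of relative twists of its two bodies in $H-e$ satisfies
$$\dim T_e=5-s.\tag{5}$$

**Step 1: short cycles.** The vectors of a double edge or of a triangle of $H$ span a bridge, since any two of them lie in a common $S_X$. If a path of length at most two joins bodies with $0\ne\gamma\in\Gamma_X\cap\Gamma_Y$, its vectors and a rational such $\gamma$ also span a bridge. So $H$ is simple, has no triangle, and contains no such path. By equilibrium, it has no finite body of degree one.

**Step 2: atoms on a single hinge.** *Suppose $x\in X$ lies on only one hinge $e=xv$ of $H$. Then $s=1$, and $X$ is not a rod of degree one.*

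Suppose otherwise, and put $V=[v]$. Then $T_e\cap R_v$ is zero or consists of rotations about a direction $Pa$, where $a$ is a rational vector in $S_V$ or $S_X$, independent of $x-v$. For $s\ge2$, this follows from (5) and Corollary 7(b). For a rod of degree one, $T_e$ consists of the four-dimensional space of twists of the rod itself, and $a$ is its axis.

Let $h=g_V^{-1}g_X$, and move only $x$. Then $h$ remains a relative displacement of the fixed linkage $H-e$ with pin $(X,v)$. By Lemma 4(a) at $q$, the map $x\mapsto h$ has rank at most one. Its level sets have dimension at least two and consist of fixed points of $h$.

If $h$ is the identity, $S_X+S_V$ is a bridge. Otherwise $h$ runs through a curve of reflections. The derivative of such a curve is a rotation about an axis in the reflecting plane. Hence $A_XPa=A_VPa$, and $S_X+\langle a\rangle$ or $S_V+\langle a\rangle$ is a bridge.

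**Step 3: bodies of degree two.** Let $X$ have hinges $ux_1$ and $x_2v$, with $x_1,x_2\in X$. If $x_1,x_2$ are in the same orbit, take them equal. Put $U=[u]$ and $V=[v]$. Let $H^-$ be $H$ without these hinges, and let $T$ be its space of twists of $V$ relative to $U$.

The motions of $H$ and the motions of $X$ alone are independent of each other, and they contribute nothing to $T$. Counting dimensions gives
$$\dim T\le10-s-m(X).\tag{6}$$

*We exclude two cases: (i) $x_1=x_2$ and $\dim T\le3$; (ii) $x_1\ne x_2$, $X$ is finite and $s=1$.*

Let $H^b$ be $H^-$ with the bar $uv$. Its relative twists form $T_0=T\cap(R_u+R_v)$, and $\dim T_0\le2$ by Corollary 7(c). Let $\mathcal Y_p$ and $\mathcal Y_q$ be the manifolds of relative displacements of $H^b$ near the identity configuration and near $(g_X)$, respectively. Both have dimension $\dim T_0$.

Put $h=g_U^{-1}g_V$. If $hv=v$, then $S_U+\langle v-u\rangle$ is a bridge. So $hv\ne v$, and likewise $hu\ne u$. Let $\pi_1$ be the bisecting plane of $v,hv$, and $\pi_2$ that of $u,h^{-1}u$. Let $\sigma_1,\sigma_2$ be the reflections in them. The bar gives $u\in\pi_1$ and $v\in\pi_2$.

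*3a. We have $h=\sigma_1\sigma_2$, and moving $x_1,x_2$ sweeps out the surface $\mathcal Y_q$.*

The map from the positions of these atoms to $h\in\mathcal Y_q$ has rank at most two.

In case (i), its level sets consist of fixed points of $h$. A reflection preserving the bar would fix $u$ or $v$. So $h$ is a rotation about a line through $x_1$, and the rank is two. The map $\sigma_1h$ fixes this line and $v$, so it equals $\sigma_2$.

In case (ii), the level sets have dimension at least four and lie in $\pi_1\times\pi_2$. So the rank is two, and $|y_1-hy_2|=|y_1-y_2|$ on all of $\pi_1\times\pi_2$. Since $hv\ne v$, this forces $h=\sigma_1$ on $\pi_2$. Since $hu\ne u$, it follows that $h=\sigma_1\sigma_2$.

The axis $\ell=\pi_1\cap\pi_2$, possibly at infinity, does not meet the projective line $uv$. Otherwise $h$ would fix $u$ or $v$.

*3b. Either $T_0$ meets $R_u$ or $R_v$ nontrivially, or all its twists are pure.*

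Move $p$ through configurations of $H^b$, and repeat 3a. This shows that $k'k^{-1}$ is a product of two reflections for all nearby $k\in\mathcal Y_p$ and $k'\in\mathcal Y_q$.

Put the origin at $u$. Represent the displacement $x\mapsto\alpha x\bar\alpha+t$ by the dual quaternion $(\alpha,\beta)=(\alpha,t\alpha/2)\in\mathbb R^8$, as in [16]. A product of two reflections has $\operatorname{Re}\beta=0$. Therefore
$$\langle\alpha,\beta'\rangle+\langle\alpha',\beta\rangle=0\quad\text{on }\mathcal Y_p\times\mathcal Y_q.\tag{7}$$
Differentiating at $k=\mathrm{id}$ shows that $\ell$ meets the axis of every pure twist in $T_0$.

The form in (7) is nondegenerate, so one of the two surfaces spans a space $E$ of dimension at most four. Both surfaces lie on the quadrics
$$\Theta_1=\langle\alpha,\beta\rangle=0,\qquad\Theta_2=\langle\beta,\beta+\alpha v\rangle=0,$$
the second of which expresses the bar. If $\dim E=3$, both forms vanish on $E$. If $\dim E=4$, they vanish on an irreducible hypersurface spanning $E$, so their restrictions are linearly dependent.

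In either case, they have a common zero among the complex tangent directions. Thus $T_0\otimes\mathbb C$ contains a nonzero pure twist $\xi$ with
$$\langle\xi(u),\xi(v)\rangle=0.\tag{8}$$
We have obtained this at $p$ or at $q$, and hence at every generic placement.

Replace $p$ by $Ap$, with $A\in GL_3(\mathbb Q)$. The motions transform by $\xi\mapsto A^{-T}\xi A^{-1}$, and purity is preserved. Suppose $T_0\otimes\mathbb C$ has only finitely many pure directions, none of which vanishes at $u$ or $v$. A suitable $A$ then makes (8) fail for all of them. This proves 3b.

*3c. The first alternative gives a bridge.*

Suppose $T_0\cap R_u\ne0$. By Corollary 7(b), $T_0$ contains the rotation about a hinge $uu'$. This line meets $\ell$, so $u'\in\pi_1$ and $|u'-hv|=|u'-v|$. All distances among $u',u,x_1,v$ are therefore preserved, and the differences of these atoms span a bridge between $U$ and $X$. The case of $R_v$ is symmetric.

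So all twists in $T_0$ are pure. Their axes form a pencil of lines in a plane $\pi_0$. Each meets $uv$ and none contains $u$ or $v$, so the centre of the pencil lies on $uv$. The line $\ell$ meets every axis and misses the centre, so $\ell\subset\pi_0$.

In case (i), this gives $x_1\in\pi_0$. But $\pi_0$ does not depend on $x_1$, so case (i) is excluded.

*3d. Excluding case (ii).*

On $T_0$, the form $\Theta_1$ vanishes. The form $\Theta_2$ does not, since $\xi(u)$ and $\xi(v)$ are parallel and nonzero for $\xi\ne0$. Hence $\dim E=4$ and $\Theta_1|_E=0$. By (7), both surfaces lie in $E$ and have the same Zariski closure.

By 3a, $h$ is a generic point of that closure over the field of the coordinates other than $x_1,x_2$. It is therefore the relative displacement of a generic complex configuration on the component of $H^b$ through the identity. In this configuration, precisely the hinges that are unlocked in $H^b$ are turned. It extends to $H$ by placing $X$ relative to $U$ as in $q$.

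Suppose an atom $a$ outside the orbits of $u,v$ lies on exactly one unlocked hinge $e=ay$. Lemma 4(b) shows that the stress of $H$ loads $e$ by a force through $y$. Thus $\dim(T_e+R_y)<6$. By (5), $\dim(T_e\cap R_y)\ge2$, contrary to Corollary 7(b). So there is no such atom.

Weld the hinges that are locked in $H^b$. Let $\hat H$ be the set of remaining hinges, and let $\hat U,\hat V$ be the new bodies containing $u,v$.

First suppose that $\hat U,\hat V$ lie in one orbit, or that their orbits are adjacent, or that one of them has no hinge. We claim that $T_0$ consists of translations.

- If they lie in one orbit, their angular velocities are equal.
- If they lie in different orbits and one has no hinge, then $T$ contains all translations and has dimension at most three.
- If they are adjacent, the angular velocities of $T_0$ are parallel to the joining hinge. This hinge is not $uv$, because $\dim T_0=2$. The only pencil centred on $uv$ with this property lies at infinity.

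Then $\mathcal Y_p$ consists of translations, and so $h$ is a translation. Hence $S_U+S_V$ is a bridge between $U$ and $X$.

Otherwise $F=\hat H\cup\{uv\}$ is simple and has all degrees at least two. It has no finite body of degree two. Indeed, such a body would be joined to the rest of $H$ by two hinges at a single atom. Their loads balance, so minimality leaves no hinge of $H$ inside that body. This is case (i), by (6).

Lemma 5(a) applies to $\hat H$, so any cycle of rods in $F$ has at least three directions. Lemma 5(b) and (3) now give $5|F|-\rho(F)\ge3$. By Proposition 6, $\hat H$ has no stress. Its space of twists of $\hat V$ relative to $\hat U$ therefore has dimension at most
$$\rho(F)-5(|F|-1)\le2 .$$
This space contains $T_0$, so it equals $T_0$. Corollary 7(c) gives $T_0\cap R_u\ne0$, contrary to 3c. Case (ii) is excluded.

**Step 4: counting.** By Steps 1–3, every finite body of $H$ has degree at least three, and every body of degree one is a slab. A component without bodies of degree one has $w\ge6$, by Lemma 5(b).

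In any other component, $\kappa_C\ge3$. Charge the weight $-1/2$ of each slab of degree one to its neighbour. By Step 1, this neighbour is not a slab and has no other slab as a neighbour. So at least two bodies remain. Each has weight at least $1$, except that a charged rod may have $1/2$, in which case $\kappa_C\ge4$. Thus $w\ge5$.

By (3), $s\ge2$. Step 2 now shows that no atom lies on exactly one hinge of $H$. In particular there are no bodies of degree one, so $s\ge3$. If a slab occurs, its component has at least four bodies and $w\ge8$, so $s\ge5$.

Any body of degree two would therefore fall under case (i), by (6). Hence all degrees are at least three. A simple triangle-free graph of minimum degree three has at least six vertices. This gives $w\ge9$ and $s\ge6$, a contradiction. ∎

**Completion of the proof.** Assume also that $\mathcal S_D$ has no mirror. Enlarging or adding subspaces cannot create one. We show by induction on the number of parts that $\mathcal S(\mathcal P)$ is periodic complete for every admissible $\mathcal P$. With one part, it contains $W$.

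Otherwise, let $Q$ be equivalent to a generic $P$, and take $S,X,Y$ from Proposition 8. By induction, uniting $X$ and $Y$ gives a periodic complete system. So
$$\mathcal S(\mathcal P)\cup\{S,\ S+S_X,\ S+S_X+S_Y\}$$
is periodic complete. Two applications of Lemma 3 show that $\mathcal S(\mathcal P)\cup\{S\}$ is periodic complete. The map $Q$ is equivalent to $P$ for this system, so $Q=AP$ with $A\in O(3)$.

Finally, take the finest admissible partition. Its spaces $S_X$ arise from $\mathcal S_D$ by repeatedly summing members that share some $S_a$ of dimension at least two. By Lemma 3, $\mathcal S_D$ is periodic complete. This proves Theorem 1. ∎

## 6 Consequences for Standard Networks

To *subdivide* a net is to insert one atom in each edge, as oxygen is inserted between silicon atoms in silica.

**Corollary 9.** *Suppose that only bond lengths and bond angles are recorded, and that the placement is generic.*

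*(a) If $\bar G$ has no loops or vertices of degree one and the cell is unknown, completeness requires mean coordination at least $2.4+1.6/N$.*

*(b) If $\bar G$ is simple and 3-edge-connected, the crystal and its cell are determined.*

*(c) The same holds for the subdivision of a net with 4-edge-connected quotient.*

*(d) The subdivision of a trivalent net with 3-edge-connected quotient is determined when the cell is known, and is not determined when it is unknown.*

*Proof.* For (a), apply (1) to single vertices. This also gives the negative part of (d), where the mean coordination is exactly $2.4$.

A mirror splits the atoms into two nonempty classes, with all crossing bonds in $W_1\cap W_2$. For a subdivision, both classes contain vertices of the original net. In (b)–(d), every such cut contains three independent bond vectors, so there is no mirror.

In (b), a partition with $t$ parts has $5e\ge7.5t$. This gives (1) unless $t=2$ and $e=3$. In that case one part has $\Gamma_X\ne0$, and (1) again holds.

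For (c) and (d), let $o$ parts be single inserted atoms, and let $t$ parts remain. If $t\ge2$, then $5e-6o$ is at least $8t$ in (c) and at least $6t$ in (d), which suffices. If $t=1$, then $5e-6o=4o$, and the remaining part has $\dim\Gamma_X\ge3-o$. Hence $m(X)+4-\kappa\le3o+1\le4o$. ∎

The value $2.4$ is the mean-field rigidity threshold of Phillips and Thorpe [17].

## 7 Conclusion

For a generic crystal with a labelled bond graph, two combinatorial conditions decide whether lengths, angles and a chosen set of unsigned dihedral angles form a one-to-one representation. The criterion applies whether or not the cell is given. It does not cover special symmetric coordinates, competing structures with a larger period, or information lost when a network discards atom labels.
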